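# Finding Fixed Points with Unstructured Families of Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a closed bounded convex subset of a uniformly smooth Banach space. Let $F_\lambda:K\to K$ be maps with Lipschitz constant $1-c\lambda$, $c>0$, that converge pointwise to a map $T$ as $\lambda\to0$. We study the fixed points $x_\lambda$ of $F_\lambda$ and, under the standard stepsize conditions, the iterates $x_k=F_{\lambda_k}(x_{k-1})$. We assume no formula for $F_\lambda$.

If $\lambda\mapsto F_\lambda(p)$ is differentiable at zero for each fixed point $p$ of $T$, then $x_\lambda$ and $x_k$ converge in norm to the same fixed point. For families that are instead Lipschitz in $\lambda$, and whose difference quotients at each fixed point are relatively compact (which is then automatic in finite dimensions), we obtain a necessary and sufficient condition. The iterates converge to a fixed point $x^*$ for all admissible stepsizes exactly when $\|F_\lambda(p)-x^*\|\le\|p-x^*\|+o(\lambda)$ for every other fixed point $p$. Examples show that smoothness of the norm cannot be dropped from the first result, nor compactness from the second.

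**Key Words:** Fixed Point Problems, Averaging Schemes, Viscosity Approximation, Nonexpansive Maps, Minty Variational Inequalities.

## 1 Introduction

A nonexpansive map $T$ of a convex set $K$ can have many fixed points, and its iterates need not approach any of them. A common way to solve the problem

$$\text{find } x^*\in K \text{ with } x^*=T(x^*) \tag{1}$$

is to approximate $T$ by contractions $F_\lambda$ and let $\lambda$ tend to zero. One then follows either the trajectory

$$x_\lambda=F_\lambda(x_\lambda) \tag{2}$$

or the iteration

$$x_k=F_{\lambda_k}(x_{k-1}),\qquad x_0\in K. \tag{3}$$

We write $FP(T)$ for the solution set of (1). This paper asks which families $F_\lambda$ make (2) and (3) converge.

Browder [5], Halpern [11] and Wittmann [21] treated $F_\lambda=\lambda u+(1-\lambda)T$ in Hilbert space. Reich [16] and Shioji and Takahashi [18] extended their results to Banach spaces with sufficiently smooth norms. Epelman, Magnanti and Perakis [9] proposed to regard $F_\lambda$ as an abstract family. They worked in $R^n$ with Wittmann's stepsizes, and with maps that have Lipschitz constant $1-c\lambda$ and are Lipschitz in $\lambda$. Under these assumptions they showed that the limit points of (3) solve (1). Their main result [9, Theorem 4] gives convergence of the whole sequence if, in addition, the family factors as $F\circ G_\lambda$ and $G_\lambda$ satisfies a convexity inequality in $\lambda$.

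Later work has enlarged the list of admissible formulas. Moudafi [15] studied $\lambda g+(1-\lambda)T$ for a contraction $g$, and Xu [23] proved convergence of this scheme in uniformly smooth spaces. Suzuki [19] reduced it to the case of a constant $g$. Yamada [24], Combettes and Hirstoaga [8], Hirstoaga [12], and Aoyama and Kimura [1] allowed other regularizing maps and other ways of combining them with $T$. Chen [6] recently gave a common derivation of several anchored schemes and their residual bounds. Each of these results prescribes the form of $F_\lambda$.

Closer to our question is the Tauberian theorem of Ziliotto [25]. For families $\lambda\Psi((1-\lambda)x/\lambda)$ in any Banach space, with $\Psi$ nonexpansive and a Lipschitz condition in $\lambda$, it shows that (2) converges if and only if (3) converges with $\lambda_k=1/k$. It does not determine when either one converges.

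Our main observation is that, in a uniformly smooth space, convergence is decided by the first order behavior of $F_\lambda$ on $FP(T)$ alone. For $(1-c\lambda)$-Lipschitz maps of a closed bounded convex set that converge pointwise to $T$, and for the usual stepsizes, we prove the following.

- Differentiability of $\lambda\mapsto F_\lambda(p)$ at zero, for each $p\in FP(T)$, implies that (2) and (3) converge to the same point (Theorems 2 and 3). The derivative may be discontinuous in $p$, and no Lipschitz condition in $\lambda$ is needed.
- Suppose instead that the family is Lipschitz in $\lambda$ and, in infinite dimensions, has relatively compact difference quotients at each fixed point. We give a necessary and sufficient condition for convergence of (3) with a given stepsize sequence (Theorem 4), and another for convergence with all of them (Theorem 5). This replaces the structural hypotheses of [9, Theorem 4] by an exact criterion.
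- For the latter families, the iterates are asymptotic to an iteration on $FP(T)$, whether or not they converge (Theorem 6).

To our knowledge these results are new even in Euclidean space.

We use several known ideas. Asymptotic centers enter as in Reich [16] and Takahashi and Ueda [20]. Testing against all points of a set, in place of a known solution, comes from Minty [14] and Bénilan [2]. The time scale $\sum\lambda_k$ and conditions on partial sums come from stochastic approximation [13]. The derivative in $\lambda$ appears in nonlinear product formulas [4], where $T=I$, and in the operator approach to repeated games [17].

**Preliminaries:**

Throughout Sections 1–3 we make the following standing assumptions. The real Banach space $X$ has a uniformly Gâteaux differentiable norm. The set $K\subseteq X$ is nonempty, convex and weakly compact. The map $T:K\to K$ is nonexpansive and has a fixed point in every nonempty closed convex subset of $K$ that it maps into itself. We abbreviate $C=FP(T)$.

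These assumptions hold for every nonexpansive self-map of a nonempty closed bounded convex set in a uniformly smooth space [10]. Examples of such spaces are Hilbert spaces, $L^p$ with $1<p<\infty$, and $R^n$ with any smooth norm.

For $x\ne0$, let $j(x)$ be the unique functional of norm one with $\langle x,j(x)\rangle=\|x\|$. Put $j(0)=0$ and $J(x)=\|x\|j(x)$. By convexity,

$$\|x+v\|\ge\|x\|+\langle v,j(x)\rangle,\qquad \|x+v\|^2\ge\|x\|^2+2\langle v,J(x)\rangle. \tag{4}$$

We write $\lim_U$ for a limit in $n$ along a free ultrafilter $U$. Such limits exist for bounded real sequences, in norm for relatively compact sequences in $X$, and weak\* for bounded sequences in $X^*$. "For most $n$" means for all $n$ in some member of $U$.

**Proposition 1:**

*I) Fix $v\in X$ and $r>0$. As $s\to0$, we have $\|x+sv\|=\|x\|+s\langle v,j(x)\rangle+o(s)$ uniformly for $\|x\|\ge r$. We also have $\|x+sv\|^2=\|x\|^2+2s\langle v,J(x)\rangle+o(s)$ uniformly for $x$ in a bounded set.*

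*II) Fix $x\neq0$ and a relatively compact set $V\subseteq X$. Uniformly for $v\in V$, we have $\langle v,j(y)\rangle\to\langle v,j(x)\rangle$ as $y\to x$, and $\|x+sv\|=\|x\|+s\langle v,j(x)\rangle+o(s)$ as $s\to0$.*

**Proof:** I) The first expansion is the definition of uniform Gâteaux differentiability, combined with homogeneity. It implies the second on bounded parts of $\{\|x\|\ge r\}$. For $\|x\|<r$, the error in the second expansion is at most $4r|s|\|v\|+s^2\|v\|^2$, and $r$ is arbitrary.

II) As $y\to x$, every weak\* cluster point of $j(y)$ is a norming functional for $x$, and so equals $j(x)$. Bounded weak\* convergence is uniform on compact sets. Finally, (4) gives

$$0\le\|x+sv\|-\|x\|-s\langle v,j(x)\rangle\le s\langle v,j(x+sv)-j(x)\rangle.\qquad\square$$

A *mean* is a positive linear functional $\mu$ on the bounded real functions on $K$ with $\mu(1)=1$. We also write $\mu_xf(x)$ for $\mu(f)$, and we denote evaluation at $x$ by $\delta_x$. Put $\phi_\mu(y)=\mu_x\|x-y\|^2$ and

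$$\mathcal M=\{\mu:\ \phi_\mu(T(y))\le\phi_\mu(y)\text{ for all }y\in K\}.$$

This set of means is convex and weak\* compact, and it contains $\delta_p$ for each $p\in C$.

**Proposition 2:** (cf. [16], [20]) *If $\mu\in\mathcal M$, then some $p\in C$ minimizes $\phi_\mu$ over $K$, and $\mu_x\langle y-p,J(x-p)\rangle\le0$ for all $y\in K$.*

**Proof:** The function $\phi_\mu$ is convex and continuous, so its minimizers form a nonempty closed convex set. This set is $T$-invariant and hence contains a fixed point $p$. By Proposition 1, as $s\downarrow0$,

$$0\le\phi_\mu(p+s(y-p))-\phi_\mu(p)=-2s\,\mu_x\langle y-p,J(x-p)\rangle+o(s).\qquad\square$$

The set $C$ need not be convex, but it has midpoints in the following sense.

**Proposition 3:** *If $a,b\in C$ are distinct, then some $p\in C$ satisfies $\|p-a\|=\|b-p\|=\frac12\|b-a\|$ and $j(p-a)=j(b-p)$.*

**Proof:** Let $r=\|b-a\|$ and $\xi=j(b-a)$. The points of $K$ within $r/2$ of both $a$ and $b$ form a nonempty closed convex $T$-invariant set. Let $p$ be a fixed point in it. Since $r=\langle b-p,\xi\rangle+\langle p-a,\xi\rangle$, both terms equal $r/2$. Thus $b-p$ and $p-a$ have norm $r/2$, and $\xi$ is their norming functional. $\square$

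**Proposition 4:** ([22]) *Let $s_k\ge0$ satisfy $s_k\le(1-\gamma_k)s_{k-1}+\gamma_k\epsilon_k+\sigma_k$. Suppose that $\gamma_k\in[0,1]$, $\sum\gamma_k=\infty$, $\epsilon_k\to0$, $\sigma_k\ge0$ and $\sum\sigma_k<\infty$. Then $s_k\to0$.*

## 2 Trajectories of Fixed Points

### 2.1 General Families of Contractions

Consider maps $F_\lambda:K\to K$, $\lambda\in[0,1]$. For $p\in C$, define

$$h_\lambda(p)=\frac{F_\lambda(p)-p}{\lambda}\quad(\lambda>0),\qquad h_0(p)=0.$$

We use the following conditions.

**A1** $F_0=T$, and $F_\lambda(x)\to T(x)$ as $\lambda\to0$, for each $x\in K$.

**A2** For some $c\in(0,1]$, $\|F_\lambda(x)-F_\lambda(y)\|\le(1-c\lambda)\|x-y\|$ for all $x,y,\lambda$.

**A3** For each $p\in C$ and each sequence $\lambda_n\to0$, the set $\{h_{\lambda_n}(p)\}$ is relatively compact.

**A3′** For each $p\in C$, the limit $h(p)=\lim_{\lambda\downarrow0}h_\lambda(p)$ exists in norm.

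**Remarks:**

(i) Condition A3′ implies A3. In finite dimensions, A3 says only that $F_\lambda(p)-p=O(\lambda)$ for each $p\in C$.

(ii) In a uniformly smooth space, $K$ may be an unbounded closed convex set, provided $L_0=\sup_\lambda\|h_\lambda(p_0)\|$ is finite for some $p_0\in C$. Indeed, by A2 every $F_\lambda$ preserves $\{x\in K:\|x-p_0\|\le r\}$ when $r\ge L_0/c$, and our results apply on each of these sets.

Let $x,z\in K$, $p\in C$ and $y=F_\lambda(x)$. Apply (4) at the point $y-p$ with $v=-\lambda h_\lambda(p)$, and use A2. This gives

$$\|y-p\|\le(1-c\lambda)\|x-p\|+\lambda\langle h_\lambda(p),j(y-p)\rangle, \tag{5}$$

$$\|y-p\|^2\le(1-c\lambda)\|x-p\|^2+2\lambda\langle h_\lambda(p),J(y-p)\rangle. \tag{6}$$

The triangle inequality gives

$$\|y-T(z)\|\le\|x-z\|+\|F_\lambda(z)-T(z)\|. \tag{7}$$

For $\lambda>0$, problem (2) has a unique solution $x_\lambda$. By (5),

$$c\|x_\lambda-p\|\le\langle h_\lambda(p),j(x_\lambda-p)\rangle\qquad(p\in C). \tag{8}$$

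Our criteria are stated in terms of

$$\Delta_\lambda(p,x^*)=\|F_\lambda(p)-x^*\|-\|p-x^*\|,$$

the amount by which $F_\lambda$ moves $p$ away from $x^*$. Under A3, Proposition 1 gives

$$\Delta_\lambda(p,x^*)=\lambda\langle h_\lambda(p),j(p-x^*)\rangle+o(\lambda)\qquad(p\in C,\ p\ne x^*). \tag{9}$$

**Theorem 1:** *Assume A1–A3, and let $x^*\in K$. Then $x_\lambda\to x^*$ as $\lambda\to0$ if and only if*

$$x^*\in C\quad\text{and}\quad\limsup_{\lambda\downarrow0}\frac{\Delta_\lambda(p,x^*)}{\lambda}\le0\quad\text{for all }p\in C\setminus\{x^*\}. \tag{10}$$

*In that case the upper limit in (10) is at most $-c\|p-x^*\|$.*

**Proof:** Suppose $x_\lambda\to x^*$. Inequality (7) with $x=y=x_\lambda$ and $z=x^*$ shows that $x^*\in C$. For $p\in C\setminus\{x^*\}$, inequality (8) and Proposition 1 give

$$\liminf_{\lambda\downarrow0}\,\langle h_\lambda(p),j(x^*-p)\rangle\ge c\|x^*-p\|.$$

By (9), this proves (10) and the last assertion.

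We next show, without using (10), that for any positive sequence $\lambda_n\to0$, a subsequence of $x_{\lambda_n}$ converges to a point of $C$. By (7), the mean $\mu(f)=\lim_Uf(x_{\lambda_n})$ belongs to $\mathcal M$. Let $b\in C$ be the point given by Proposition 2, and put

$$\xi=\lim_UJ(x_{\lambda_n}-b),\qquad v=\lim_Uh_{\lambda_n}(b).$$

Taking $y=F_\lambda(b)$ in Proposition 2 gives $\langle h_\lambda(b),\xi\rangle\le0$ for every $\lambda$. Hence $\langle v,\xi\rangle\le0$. Multiplying (8), with $p=b$, by $\|x_\lambda-b\|$, we find

$$c\lim_U\|x_{\lambda_n}-b\|^2\le\langle v,\xi\rangle\le0.$$

Thus a subsequence converges to $b$.

Now assume (10) and suppose $b\ne x^*$. Let $p$ be a midpoint of $x^*$ and $b$, as in Proposition 3. Along the subsequence, (8) and Proposition 1 give

$$\liminf\,\langle h_{\lambda_n}(p),j(b-p)\rangle\ge c\|b-p\|>0.$$

Since $j(b-p)=j(p-x^*)$, this contradicts (9) and (10). Therefore $b=x^*$, and the whole trajectory converges to $x^*$. $\square$

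**Theorem 2:** *Assume A1, A2 and A3′. Then exactly one point $x^*\in C$ solves the Minty variational inequality*

$$\langle h(p),J(x^*-p)\rangle\ge0\quad\text{for all }p\in C. \tag{11}$$

*The trajectory $x_\lambda$ converges to $x^*$, and*

$$\langle h(p),J(x^*-p)\rangle\ge c\|x^*-p\|^2\quad\text{for all }p\in C. \tag{12}$$

**Proof:** The preceding proof provides a limit point $x^*\in C$ of the trajectory. Passing to the limit in (8) gives (12), and hence (11). By (9), every solution of (11) in $C$ satisfies (10), and is therefore the limit of $x_\lambda$. $\square$

The usual convergence proofs, including those in [9], first solve the variational inequality $\langle h(x^*),J(p-x^*)\rangle\le0$, $p\in C$, and then estimate the distance to its solution. Under our hypotheses that inequality may have no solution.

**Example:** Let $K=[-1,1]$, $T=I$, and

$$F_\lambda(x)=(1-\lambda)\operatorname{median}(x-\lambda,\ \lambda,\ x+\lambda).$$

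Conditions A1, A2 and A3′ hold, with $h(p)=1-p$ for $p\le0$ and $h(p)=-1-p$ for $p>0$. No $x^*$ satisfies $h(x^*)(p-x^*)\le0$ for all $p\in K$. Nevertheless $0$ solves (11), and $x_\lambda=\lambda(1-\lambda)\to0$.

### 2.2 Examples of Differentiable Families

In these examples $X$ is uniformly smooth. Theorem 2 gives convergence of each trajectory, and Theorem 3 below gives convergence of each iteration.

**A Outside averaging.** For $F_\lambda=\lambda g+(1-\lambda)T$, with $g:K\to K$ a contraction, we have $h=g-I$. This is the scheme of [9], [15] and [23].

**B Inside averaging.** Let $F_\lambda=F\circ G_\lambda$, where $F$ is nonexpansive, $G_\lambda$ satisfies A2, and $G_\lambda(x)$ is differentiable at $\lambda=0$ for each $x\in K$. An instance is $T(\lambda g+(1-\lambda)I)$. The theorems apply to the family $G_\lambda\circ F$, whose limit map is $G_0\circ F$. Its trajectory is $y_\lambda=G_\lambda(x_\lambda)$, and its iterates are $y_k=G_{\lambda_k}(x_{k-1})$. Hence $x_\lambda=F(y_\lambda)$ and $x_k=F(y_k)$ converge as well. The maps $F$ and $G_0$ need not have a common fixed point.

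**C Resolvent of a set-valued map.** Let $K=X$ be a Hilbert space (see Remark (ii)). Let $B$ be maximal monotone and strongly monotone with modulus $\beta$. Let $S$ be nonexpansive with $\emptyset\ne FP(S)\subseteq\operatorname{dom}B$, and put

$$F_\lambda=(I+\lambda B)^{-1}\circ S\qquad(\lambda>0).$$

Condition A2 holds with $c=\beta/(1+\beta)$. As $\lambda\to0$, the resolvents converge pointwise to the projection $P$ onto the closure of $\operatorname{dom}B$ [3, Theorem 2.2]. So we set $F_0=T=P\circ S$. If $x=T(x)$ and $p\in FP(S)$, then

$$\|x-p\|^2+\|x-S(x)\|^2\le\|S(x)-p\|^2\le\|x-p\|^2.$$

Thus $FP(T)=FP(S)$. Let $B^0(p)$ be the element of least norm in $B(p)$. By [3, Proposition 2.6], $\|h_\lambda(p)\|\le\|B^0(p)\|$ and $h(p)=-B^0(p)$. The limit is therefore the unique $x^*\in FP(S)$ with $\langle B^0(p),p-x^*\rangle\ge0$ for all $p\in FP(S)$. This requires neither continuity of $B$ nor a sum rule for $B$ and the normal cone of $FP(S)$.

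**D Convex or semialgebraic dependence on $\lambda$.** Let $X$ be finite dimensional and assume A1–A3. Suppose that for each $p\in C$, every coordinate of $\lambda\mapsto F_\lambda(p)$ is convex, concave or semialgebraic. Then the coordinates of $h_\lambda(p)$ are bounded and monotone for small $\lambda>0$, so A3′ holds.

## 3 Approximating the Trajectories

We now study iteration (3), with stepsizes $\lambda_k\in[0,1]$ that satisfy two conditions.

**B1** $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$.

**B2** $|\lambda_k-\lambda_{k-1}|\le\epsilon_k\lambda_k+\sigma_k$, where $\epsilon_k,\sigma_k\ge0$, $\epsilon_k\to0$ and $\sum_k\sigma_k<\infty$.

Condition B2 (see [7]) covers both Wittmann's condition $\sum|\lambda_k-\lambda_{k-1}|<\infty$ and Xu's condition $\lambda_k/\lambda_{k-1}\to1$.

### 3.1 Differentiable Families

The example in Section 2.1 suggests that the distance to a single fixed point is not an adequate measure of progress. We use instead a weighted sum of squared distances to finitely many fixed points, chosen by a minimax argument.

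**Lemma 1:** *Assume A3′, and let $\varepsilon>0$. There are points $p_1,\dots,p_q\in C$ and weights $\alpha_i\ge0$ with $\sum\alpha_i=1$ such that the function*

$$W(x)=\sum_i\alpha_i\langle h(p_i),J(x-p_i)\rangle$$

*satisfies $\mu(W)\le\varepsilon$ for all $\mu\in\mathcal M$.*

**Proof:** For $p\in C$, the function $\ell_p(\mu)=\mu_x\langle h(p),J(x-p)\rangle$ is affine and weak\* continuous. Given $\mu\in\mathcal M$, take $p$ from Proposition 2 and put $y=F_\lambda(p)$ there. Dividing by $\lambda$ and letting $\lambda\to0$ gives $\ell_p(\mu)\le0$.

Thus the open sets $\{\ell_p<\varepsilon\}$ cover $\mathcal M$. Choose a finite subcover, indexed by $p_1,\dots,p_q$. The image of $\mathcal M$ under $(\ell_{p_1},\dots,\ell_{p_q})$ is a compact convex subset of $R^q$ that is disjoint from $Q=[\varepsilon,\infty)^q$. Hence some $\alpha\ne0$ satisfies

$$\sum_i\alpha_i\ell_{p_i}(\mu)\le\inf_{z\in Q}\alpha\cdot z\quad\text{for all }\mu\in\mathcal M.$$

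The infimum is finite, so $\alpha\ge0$. After we normalize $\alpha$, the infimum equals $\varepsilon$. $\square$

**Theorem 3:** *Assume A1, A2, A3′, B1 and B2. Then for every $x_0\in K$, the iterates (3) converge in norm to the solution $x^*$ of (11).*

**Proof:** Put $\gamma_k=c\lambda_k$, and define means by

$$\mu_0=\delta_{x_0},\qquad\mu_k=(1-\gamma_k)\mu_{k-1}+\gamma_k\delta_{x_k}.$$

We first show that their weak\* cluster points lie in $\mathcal M$. Fix $y\in K$ and let $f_k=\|x_k-y\|^2$. By (7), A1 and the boundedness of $K$, we have $\|x_k-T(y)\|^2\le f_{k-1}+e_k$, where $0\le e_k\to0$. Set

$$s_k=\phi_{\mu_k}(T(y))-\phi_{\mu_k}(y)+\gamma_kf_k.$$

For $k\ge2$,

$$\begin{aligned}s_k&=(1-\gamma_k)(s_{k-1}-\gamma_{k-1}f_{k-1})+\gamma_k\|x_k-T(y)\|^2\\&\le(1-\gamma_k)s_{k-1}+\big(|\gamma_k-\gamma_{k-1}|+\gamma_k\gamma_{k-1}\big)f_{k-1}+\gamma_ke_k.\end{aligned}$$

By B1 and B2, Proposition 4 applies to the positive part of $s_k$. Therefore $\limsup_k[\phi_{\mu_k}(T(y))-\phi_{\mu_k}(y)]\le0$, as required.

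Now fix $\varepsilon>0$, and take $p_i$, $\alpha_i$ and $W$ from Lemma 1. By what we have just shown, $\limsup_k\mu_k(W)\le\varepsilon$. Let

$$E(x)=\sum_i\alpha_i\|x-p_i\|^2.$$

Applying (6) and A3′ at the finitely many points $p_i$ gives

$$E(x_k)\le(1-\gamma_k)E(x_{k-1})+\frac2c\gamma_kW(x_k)+o(\gamma_k).$$

Consequently $d_k=E(x_k)-\frac2c\mu_k(W)$ satisfies $d_k\le(1-\gamma_k)d_{k-1}+o(\gamma_k)$. Proposition 4, applied to the positive part of $d_k$, shows that $\limsup_kE(x_k)\le2\varepsilon/c$.

Since $\delta_{x^*}\in\mathcal M$, inequality (12) gives $cE(x^*)\le W(x^*)\le\varepsilon$. Hence

$$\limsup_k\|x_k-x^*\|^2\le\limsup_k\big(2E(x_k)+2E(x^*)\big)\le6\varepsilon/c.$$

Since $\varepsilon$ is arbitrary, $x_k\to x^*$. $\square$

### 3.2 A Necessary and Sufficient Condition

We now drop differentiability and assume, as in [9], that the family is Lipschitz in its parameter.

**B3** For some $L>0$, $\|F_\lambda(x)-F_{\lambda'}(x)\|\le L|\lambda-\lambda'|$ for all $x\in K$ and $\lambda,\lambda'\in[0,1]$.

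In finite dimensions B3 implies A3.

Assume A1–A3 and B1–B3. Then

$$\|x_k-x_{k-1}\|\le(1-c\lambda_k)\|x_{k-1}-x_{k-2}\|+L|\lambda_k-\lambda_{k-1}|$$

and $\|x_k-T(x_{k-1})\|\le L\lambda_k$. As in [9, Theorem 3], it follows (here from Proposition 4) that

$$\|x_k-x_{k-1}\|\to0,\qquad\|x_k-T(x_k)\|\to0. \tag{13}$$

Let $\tau_k=\lambda_1+\dots+\lambda_k$. Since $\|h_\lambda(p)\|\le L$, inequality (5) implies

$$\|x_l-p\|\le\|x_k-p\|+L(\tau_l-\tau_k)\qquad(p\in C,\ k\le l). \tag{14}$$

By B1, for each real $t$ we can fix indices $k_n(t)$ with $\tau_{k_n(t)}-\tau_n\to t$. We take $k_n(0)=n$. For $\delta>0$, let

$$I_n(t,\delta)=\{k:\ k_n(t)<k\le k_n(t+\delta)\}.$$

The sum of the $\lambda_k$ over this set tends to $\delta$.

The main theorems rest on two lemmas. The second shows that, on the time scale $\tau_k$, the iterates have limit curves in $C$.

**Lemma 2:** *Let $m:R\to[0,\infty)$ be bounded, and let $M,\kappa>0$. Suppose that $m(s)\le m(t)+M(s-t)$ for $s\ge t$, and that*

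$$\liminf_{\delta\downarrow0}\frac{m(t+\delta)-m(t)}{\delta}\le-\kappa m(t)\quad\text{whenever }m(t)>0.$$

*Then $m\equiv0$.*

**Proof:** Suppose $m(t_0)>\eta>0$, and put $\ell(t)=\eta+\kappa\eta(t_0-t)/2$. Since $m$ is bounded, the set $\{t\le t_0:m(t)\le\ell(t)\}$ is nonempty. Let $r$ be its supremum. The first hypothesis gives $m(r)\le\ell(r)$. Hence $r<t_0$, and $m>\ell$ on $(r,t_0]$. The first hypothesis then also gives $m(r)\ge\ell(r)$.

So $m(r)=\ell(r)\ge\eta$, and the lower limit at $r$ is at least $-\kappa\eta/2>-\kappa m(r)$. This is a contradiction. $\square$

**Lemma 3:** *Assume A1–A3 and B1–B3, and let $U$ be a free ultrafilter.*

*I) For each $t$, the limit $u(t)=\lim_Ux_{k_n(t)}$ exists in norm and lies in $C$. The curve $u$ is $L$-Lipschitz.*

*II) For each $t$ and each $p\in C\setminus\{u(t)\}$, as $\delta\downarrow0$,*

$$\|u(t+\delta)-p\|\le(1-c\delta)\|u(t)-p\|+\lim_U\sum_{k\in I_n(t,\delta)}\lambda_k\langle h_{\lambda_k}(p),j(u(t)-p)\rangle+o(\delta). \tag{15}$$

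**Proof:** I) For any indices $l_n\to\infty$, relation (13) shows that the mean $f\mapsto\lim_Uf(x_{l_n})$ lies in $\mathcal M$. By Proposition 2, the minimum over $K$ of $y\mapsto\lim_U\|x_{l_n}-y\|$ is attained in $C$. Define

$$\rho_t(y)=\lim_U\|x_{k_n(t)}-y\|,\qquad m(t)=\min_K\rho_t.$$

Applying (14) at a minimizer in $C$ gives $m(s)\le m(t)+L(s-t)$ for $s\ge t$.

We verify the second hypothesis of Lemma 2 with $\kappa=c$. Fix $t$ with $m(t)>0$. We may assume that $m(t+\delta)\to m(t)$ as $\delta\downarrow0$, because otherwise the lower limit in Lemma 2 is $-\infty$. Let $p\in C$ minimize $\rho_t$. Let $V$ be the closure of $\{h_{\lambda_k}(p):k\ge1\}$, which is compact by A3.

Given $\delta>0$ and $n$ large, choose $l_n\in I_n(t,\delta)$ to maximize

$$\langle h_{\lambda_k}(p),j(x_k-p)\rangle-c\|x_{k-1}-p\|$$

over $k\in I_n(t,\delta)$. Put

$$\psi_\delta(y)=\lim_U\|x_{l_n}-y\|,\qquad v_\delta=\lim_Uh_{\lambda_{l_n}}(p)\in V,\qquad\xi_\delta=\lim_Uj(x_{l_n}-p).$$

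Summing (5) over $I_n(t,\delta)$ and using (13), we obtain

$$\frac{m(t+\delta)-m(t)}{\delta}\le\frac{\rho_{t+\delta}(p)-\rho_t(p)}{\delta}\le\langle v_\delta,\xi_\delta\rangle-c\,\psi_\delta(p). \tag{16}$$

Next apply (14) twice, once at a minimizer of $\psi_\delta$ in $C$ and once at $p$. This gives

$$m(t+\delta)-L\delta\le\min_K\psi_\delta\le\psi_\delta(p)\le m(t)+L\delta.$$

Thus both $\min_K\psi_\delta$ and $\psi_\delta(p)$ tend to $m(t)$. In particular, for each small $\delta$ we have $\|x_{l_n}-p\|\ge m(t)/2$ for most $n$.

Fix $y\in K$. By part I of Proposition 1, there is a function $\omega$, independent of $\delta$, such that $\omega(s)\to0$ as $s\to0$ and

$$\min_K\psi_\delta\le\psi_\delta(p+s(y-p))\le\psi_\delta(p)-s\langle y-p,\xi_\delta\rangle+s\,\omega(s)\qquad(0<s\le1).$$

Letting first $\delta\to0$ and then $s\to0$ gives $\limsup_{\delta\downarrow0}\langle y-p,\xi_\delta\rangle\le0$.

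Taking $y=F_{\lambda_k}(p)$ shows that $\limsup_{\delta\downarrow0}\langle v,\xi_\delta\rangle\le0$ for all $v$ in a dense subset of $V$. Since $V$ is compact and $\|\xi_\delta\|\le1$, it follows that

$$\limsup_{\delta\downarrow0}\ \sup_{v\in V}\,\langle v,\xi_\delta\rangle\le0.$$

The right side of (16) therefore has upper limit at most $-c\,m(t)$.

Lemma 2 now gives $m\equiv0$. This means that $x_{k_n(t)}$ converges along $U$ to a point $u(t)\in C$. Inequality (14) with $p=u(t)$ gives the Lipschitz bound.

II) By (14), for most $n$ all the points $x_k$ with $k_n(t)\le k\le k_n(t+\delta)$ lie within $2L\delta$ of $u(t)$. For such $n$ and for $k\in I_n(t,\delta)$, inequality (5) and part II of Proposition 1 give

$$\|x_k-p\|-\|x_{k-1}-p\|\le\lambda_k\big[-c\|u(t)-p\|+\langle h_{\lambda_k}(p),j(u(t)-p)\rangle+\omega'(\delta)\big].$$

Here $\omega'(\delta)$ does not depend on $k$ or $n$, and it tends to zero with $\delta$. Summing over $k$ and taking the limit along $U$ gives (15). $\square$

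**Theorem 4:** *Assume A1–A3 and B1–B3, and let $x^*\in K$. The iterates (3) converge in norm to $x^*$ if and only if*

$$x^*\in C\quad\text{and}\quad\limsup_{n\to\infty}\ \sup_{l\ge n}\ \sum_{k=n}^{l}\Delta_{\lambda_k}(p,x^*)\le0\quad\text{for all }p\in C\setminus\{x^*\}. \tag{17}$$

**Proof:** Suppose $x_k\to x^*$. Then $x^*\in C$ by (13). For $p\in C\setminus\{x^*\}$, relations (5) and (9) and Proposition 1 give

$$\|x_k-p\|-\|x_{k-1}-p\|\le-\Delta_{\lambda_k}(p,x^*)-c\lambda_k\|x^*-p\|+o(\lambda_k).$$

For large $k$, the last two terms have a nonpositive sum. Hence, for large $n$, the sum in (17) is at most $\|x_{n-1}-p\|-\|x_l-p\|$. This tends to zero uniformly in $l\ge n$.

Conversely, assume (17). Let $U$ be any free ultrafilter, let $u$ be the curve of Lemma 3, and put $r(t)=\|u(t)-x^*\|$. This function is bounded and $L$-Lipschitz.

Suppose $r(t)>0$, and let $p$ be a midpoint of $x^*$ and $u(t)$, so that $j(u(t)-p)=j(p-x^*)$. By (9), the sum in (15) differs from $\sum_{k\in I_n(t,\delta)}\Delta_{\lambda_k}(p,x^*)$ by a quantity that tends to zero as $n\to\infty$. Its limit is therefore nonpositive, by (17). Consequently,

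$$r(t+\delta)\le\|u(t+\delta)-p\|+\tfrac12r(t)\le\big(1-\tfrac12c\delta\big)r(t)+o(\delta).$$

By Lemma 2, $r\equiv0$. Thus $\lim_Ux_n=u(0)=x^*$ for every free ultrafilter $U$, and so $x_n\to x^*$. $\square$

**Theorem 5:** *Assume A1–A3 and B3. For $x^*\in K$, the following statements are equivalent.*

*(a) $x^*\in FP(T)$, and $\|F_\lambda(p)-x^*\|\le\|p-x^*\|+o(\lambda)$ for every other $p\in FP(T)$.*

*(b) The trajectory (2) converges to $x^*$.*

*(c) The iterates (3) converge to $x^*$ for every starting point and all stepsizes satisfying B1 and B2.*

*(d) The iterates (3) with $\lambda_k=1/k$ converge to $x^*$ for some starting point.*

**Proof:** Statement (a) is (10), so Theorem 1 shows that (a) and (b) are equivalent. It also shows that under (a), for each $p\in C\setminus\{x^*\}$, we have $\Delta_\lambda(p,x^*)\le0$ for all small $\lambda$. This gives (17), so (a) implies (c). Clearly (c) implies (d).

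Assume (d). Then (17) holds with $\lambda_k=1/k$. If (a) fails, there are $p\in C\setminus\{x^*\}$ and $\eta>0$ such that $\Delta_\nu(p,x^*)\ge2\eta\nu$ for arbitrarily small $\nu>0$.

The function $\lambda\mapsto\Delta_\lambda(p,x^*)$ is $L$-Lipschitz and vanishes at zero. Hence $\theta=1-\eta/L$ lies in $[\frac12,1)$, and $\Delta_\lambda(p,x^*)\ge\eta\nu\ge\eta\lambda$ for $\theta\nu\le\lambda\le\nu$. Therefore

$$\sum_{1/\nu\le k\le1/(\theta\nu)}\Delta_{1/k}(p,x^*)\ge\eta\log(1/\theta)-o(1)$$

as $\nu\to0$ through these values. This contradicts (17). $\square$

**Remarks:**

(i) The equivalence of (b) and (d) is the counterpart of Ziliotto's theorem [25]. Our contribution is their equivalence with (a) and (c).

(ii) Theorem 5 contains [9, Theorem 4]. In that theorem $X$ is Euclidean and $FP(F_0)=FP(T)$, so we may take $F_0$ as our limit map. The family is $F_\lambda=F\circ G_\lambda$, where $G_\lambda$ satisfies A2 and B3, and the nonexpansive maps $F$ and $G_0$ fix every point of $C$. The point $x^*\in C$ is defined by $\langle G_1(x^*)-x^*,p-x^*\rangle\le0$ for all $p\in C$. The convexity hypothesis gives

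$$\langle G_\lambda(x^*)-x^*,y-x^*\rangle\le\lambda\langle G_1(x^*)-x^*,y-x^*\rangle\qquad(y\in K).$$

Statement (a) follows, because for $p\in C$,

$$\begin{aligned}\|F_\lambda(p)-x^*\|^2&\le\|G_\lambda(p)-x^*\|^2\\&\le\|G_\lambda(p)-G_\lambda(x^*)\|^2+2\langle G_\lambda(x^*)-x^*,G_\lambda(p)-x^*\rangle\\&\le\|p-x^*\|^2+2\lambda\langle G_1(x^*)-x^*,G_\lambda(p)-x^*\rangle\\&\le\|p-x^*\|^2+O(\lambda^2).\end{aligned}$$

For a particular stepsize sequence, (17) can be strictly weaker than (10).

**Example:** Let $K=[-1,1]$, $T=I$ and $F_\lambda(x)=(1-\lambda)x+\lambda\sin\log\lambda$. Conditions A1–A3 and B3 hold. The trajectory $x_\lambda=\sin\log\lambda$ diverges, and so do the iterates with $\lambda_k=1/k$.

Now take $\lambda_k=\lambda(k)$ for $k\ge2$, where $\lambda(t)=1/(t\log t)$. The substitution $s=\log(t\log t)$ gives

$$\int^\infty\lambda(t)\sin\log\lambda(t)\,dt=-\int^\infty\frac{\sin s}{1+\log t(s)}\,ds,$$

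which converges. The integrand on the left has bounded variation, so $\sum\lambda_k\sin\log\lambda_k$ converges as well. For $p\ne0$ and small $\lambda$,

$$\Delta_\lambda(p,0)=-\lambda|p|+\operatorname{sgn}(p)\,\lambda\sin\log\lambda.$$

Thus (17) holds with $x^*=0$, and these iterates converge to $0$.

### 3.3 Comparing Two Iterations

Lemma 3 also describes iterations that do not converge.

**Theorem 6:** *Assume A1–A3 and B1–B3.*

*I) Let $\tilde T:K\to K$ satisfy the standing assumptions, with $FP(\tilde T)=C$. Let $\tilde F_\lambda$ satisfy A1–A3 and B3 with limit map $\tilde T$, and let $\tilde x_k=\tilde F_{\lambda_k}(\tilde x_{k-1})$. If $F_\lambda(p)-\tilde F_\lambda(p)=o(\lambda)$ for each $p\in C$, then $\|x_k-\tilde x_k\|\to0$.*

*II) Let $P$ be any nonexpansive retraction of $K$ onto $C$, such as the projection in a Hilbert space. If $z_0\in C$ and $z_k=P(F_{\lambda_k}(z_{k-1}))$, then $\|x_k-z_k\|\to0$.*

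**Proof:** I) We may use the same constants $c$ and $L$ for both families. Given a free ultrafilter, let $u$ and $\tilde u$ be the two limit curves. Put $r(t)=\|u(t)-\tilde u(t)\|$, which is bounded and $2L$-Lipschitz.

Suppose $r(t)>0$, and let $p$ be a midpoint of $u(t)$ and $\tilde u(t)$. Then $j(\tilde u(t)-p)=-j(u(t)-p)$. When we add the two inequalities (15), the limits of the sums cancel. Hence $r(t+\delta)\le(1-c\delta)r(t)+o(\delta)$. By Lemma 2, $r(0)=0$, and this holds for every free ultrafilter.

II) Apply part I with $\tilde T=P$, $\tilde F_\lambda=F_\lambda\circ P$ and $\tilde x_0=z_0$. The standing assumptions hold because every nonempty $P$-invariant set meets $C$. By induction, $z_k=P(\tilde x_k)$ and $\tilde x_k=F_{\lambda_k}(z_{k-1})$. Therefore $\|\tilde x_k-z_k\|\le2\|\tilde x_k-z_{k-1}\|\le2L\lambda_k\to0$. $\square$

## 4 The Role of Smoothness and Compactness

### 4.1 Nonsmooth Norms

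Theorems 2 and 3 hold for every smooth norm on $R^n$. The next example shows that they fail for every other norm. Oscillations of this kind are known for the supremum norm in vanishing discount problems [26].

**Example:** Let $e$ be a unit vector with two distinct norming functionals $f_1$ and $f_2$. Choose $v$ with $f_1(v)=1$ and $f_2(v)=-1$. Then $\|\alpha e+\beta v\|\ge|\alpha|+|\beta|$ for all real $\alpha,\beta$.

Let $K=\{\alpha e+\beta v:|\alpha|\le1,\ 0\le\beta\le1\}$. Let $\eta(\beta)=\frac12\beta\sin\log\beta$, with $\eta(0)=0$, and define

$$T(\alpha e+\beta v)=\operatorname{median}(-1,\ \alpha+\eta(\beta),\ 1)\,e.$$

Since $\eta$ is 1-Lipschitz, $T$ is nonexpansive. The family $F_\lambda=\lambda v+(1-\lambda)T$ satisfies A1, A2, A3′ and B3, but

$$x_\lambda=\tfrac12(1-\lambda)(\sin\log\lambda)\,e+\lambda v$$

diverges.

To obtain divergent iterates, choose $\nu_i\downarrow0$ along which $x_{\nu_i}$ diverges. For each $i$ in turn, keep $\lambda_k=\nu_i$ for at least $1/\nu_i$ steps, and until $\|x_k-x_{\nu_i}\|\le1/i$. These stepsizes satisfy B1 and B2.

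### 4.2 Noncompact Difference Quotients

Without A3, statements (a) and (b) of Theorem 5 do not imply (c), even for affine maps of a Hilbert space.

**Example:** Let $K$ be the unit ball of complex $\ell^2$, regarded as a real Hilbert space, with unit vectors $e_0,e_1,\dots$. Put $N_m=(m+1)^2$ and $\theta_m=\pi/(2N_m)$. Let $T$ multiply the $m$th coordinate by $\exp(\mathrm i\theta_m)$. Then $C=\{0\}$, so (a) holds with $x^*=0$.

Let $d(0)=0$ and $d(2^{-m})=2^{-m}e_m$, and let $d$ be affine between consecutive points $2^{-m}$. Then $d$ is Lipschitz and $\|d(\lambda)\|\le\lambda$. Hence the maps

$$F_\lambda(x)=(1-\lambda)T(x)+d(\lambda)$$

preserve $K$ and satisfy A1, A2 and B3.

We have $|1-(1-\lambda)\exp(\mathrm i\theta_m)|\ge\sin\theta_m\ge1/N_m$. It follows that $\|x_\lambda\|\le\lambda N_{m+1}$ for $2^{-m-1}\le\lambda\le2^{-m}$. So (b) holds as well.

Choose the stepsizes in stages $m=6,8,10,\dots$. Stage $m$ consists of $P_m=\lceil2^m/N_m\rceil$ blocks. Each block has $3N_m$ steps of size $2^{-m-1}$, followed by $N_m$ steps of size $2^{-m}$. Note that $2^m\le P_mN_m\le2^{m+1}$. The stepsizes of stage $m$ have sum at least one. Their variation, including the transition to the next stage, is at most $2/N_m+2^{-m}$. Thus B1 and B2 hold.

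Start at $x_0=0$, and let $n$ be the last index of stage $m$. The $m$th coordinate of $x_n$ is

$$2^{-m}\sum_{k:\ \lambda_k=2^{-m}}\exp\big(\mathrm i(n-k)\theta_m\big)\prod_{l=k+1}^n(1-\lambda_l).$$

The sum has at least $2^m$ terms, all with arguments in $[0,\pi/2)$ modulo $2\pi$. Each product is at least $(1-2^{-m})^{8\cdot2^m}\ge4^{-8}$. Hence $\|x_n\|\ge4^{-8}/\sqrt2$ at the end of every stage, and (c) fails.

Our results give no rate of convergence, and we do not claim that B2 is the weakest possible stepsize condition. They also rely on the first order contraction in A2, so they do not cover the merely nonexpansive averaging maps that are also considered in [9]. It would be interesting to find a criterion like (10) for such families.
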